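# Recovering the Optimal Policy by Estimating Expertise without Known State Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Demonstration datasets often pool people whose skill changes from state to state. ILEED (Beliaev et al., 2022) handles such data by fitting a policy together with $d$-dimensional embeddings of states and demonstrators. Its recovery guarantee assumes that the true state embeddings are given and that a certain system of transcendental equations has no solution. We remove both assumptions and find the exact threshold for recovery. With $n>d$ states and $m>d$ demonstrators, the joint likelihood singles out the optimal policy for almost all true embeddings if and only if $(n-d)(m-d)>n$. We also find the exact threshold for given embeddings, and a criterion for demonstrators who visit different states. On continuous state spaces, two demonstrators suffice for ReLU embeddings that are nowhere locally constant.

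## 1. Introduction

Imitation learning replaces a reward function with examples of behavior. At scale these examples come from many people, and each person is reliable in some situations and careless in others. A learner who knows who produced each example can try to estimate this reliability and correct for it.

Beliaev et al. (2022) do so by modeling each demonstrator as a noisy copy of the optimal policy. The amount of noise depends on the inner product of a state embedding and a demonstrator embedding. Their Lemma 3.4 shows that the likelihood determines the optimal policy under three hypotheses: the true state embeddings are known, each is a linear combination of others, and an associated nonlinear system has no spurious solution. Their algorithm, however, learns the state embeddings, and the last hypothesis involves the unknown expertise levels. When does the objective that is actually optimized determine the policy?

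*The idea of this paper is that a wrong policy costs parameters.* Suppose a state is visited by $k$ demonstrators. We prove that hiding an error at that state takes $k-1$ degrees of freedom from the embeddings, and that these costs add over states. This holds however far the competing fit is from the truth, so a parameter count yields global uniqueness.

The paper contributes the following.

- We prove the exact threshold $(n-d)(m-d)>n$ for learned state embeddings, and $(n-d)m>n$ for given ones (Theorem 3.4). With learned embeddings, $d+2$ demonstrators and $2d+1$ states suffice, while $d+1$ demonstrators fail for any number of states.
- We give a criterion for arbitrary visitation patterns and polynomial embedding models, which is sharp except in cases of equality (Theorem 3.3). We also characterize the fixed state embeddings that permit recovery (Proposition 3.5).
- We derive guarantees for finite samples, for oversized embeddings, and for neural embeddings on continuous state spaces (Section 4).

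## 2. Related Work

**Imitation from Several Demonstrators.** The closest result is Lemma 3.4 of Beliaev et al. (2022). We use their model, and also their observation that a competing fit must rescale all expertise levels at a state by one common factor. Later work carries expertise estimation to inverse reinforcement learning (Beliaev and Pedarsani, 2024) and to language models (Ghiasvand et al., 2026). Pan et al. (2026) study a different mixture model, using anchor points and a few expert queries. Schur (2026) identifies latent actions when the demonstrators' policies are sufficiently scattered. We know of no earlier recovery theorem for ILEED with learned state embeddings.

**Identifiability of Expertise.** In the three-parameter logistic model of testing, the probability of a wrong answer is an unknown item factor times a sigmoid. This is the ambiguity we face. That model and its special cases have been examined by Maris and Bechger (2009), San Martín et al. (2013, 2015) and Wu (2016). These works concern a scalar ability, whereas our thresholds hold in every dimension.

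**Proof Techniques.** Ax's (1971) theorem is a standard way to exclude overdetermined exponential systems (Kirby, 2009; Bays et al., 2010). Our main task is to bound the multiplicative relations that it leaves open. We do this with a second-order argument in the spirit of the tangency arguments of Chiantini and Ciliberto (2002). Jacobian ranks are used for low-rank matrix completion by Király et al. (2015). The dimension count in Proposition 3.5 follows the method of Sontag (2002).

## 3. Joint Recovery of Policy and Expertise

We first recall the model, then describe the competing fits, and finally decide when they exist. All proofs are in Appendix B.

### 3.1 Problem Setup

**Dataset.** There is a set $\mathcal S$ of $n$ states, and there are $m$ demonstrators. Let $E$ be the set of pairs $e=(s,i)$ such that demonstrator $i$ visits state $s$ with positive probability. State $s$ has $m_s\ge1$ visitors. For $J\subseteq\mathcal S$, let $E_J$ be the set of pairs whose state lies in $J$. *Full coverage* means $E=\mathcal S\times[m]$.

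**Demonstrator Model.** The state embeddings $f(s)$ are the rows of $F\in\mathbb R^{n\times d}$, and the demonstrator embeddings $\omega_i$ are the rows of $W\in\mathbb R^{m\times d}$, with $d\ge1$. The *logits* are $x_{si}=\langle f(s),\omega_i\rangle$. The expertise levels are $\sigma(x_{si})$, where $\sigma(z)=1/(1+\exp(-z))$.

Demonstrator $i$ acts at $s$ according to $\mathsf N_{\sigma(x_{si})}\pi^\star(\cdot|s)$. Here $\pi^\star$ is the optimal policy, and for $r>0$ the operator $\mathsf N_r$ is defined as follows.

- *Discrete actions.* $\mathsf N_r\pi=r\pi+(1-r)\,\mathrm{unif}$.
- *Continuous actions.* $\pi$ is a finite Gaussian mixture, and $\mathsf N_r$ divides every covariance by $r$. This is well defined because such a mixture determines its mixing measure (Yakowitz and Spragins, 1968).

In the discrete case we assume that no $\pi^\star(\cdot|s)$ is uniform, since actions at such a state carry no information about expertise. In both cases $\mathsf N_r\mathsf N_{r'}=\mathsf N_{rr'}$, and $r\mapsto\mathsf N_r\pi^\star(\cdot|s)$ is injective.

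**Loss.** The policy class $\{\pi_\theta\}$ contains $\pi^\star$. A logit array $y$ is *feasible* if the learner can produce it. This means $y=F'W'^\top$ when the state embeddings are *learned*, and $y=FW'^\top$ when they are *given*. The population loss is
$$
\mathcal L(\theta)=\inf_{y\text{ feasible}}\;-\mathbb E_{i,s,a}\log\big(\mathsf N_{\sigma(y_{si})}\pi_\theta\big)(a|s).
$$
It is *strictly proper* if every minimizer satisfies $\pi_\theta=\pi^\star$. We do not assume that the infimum is attained.

Negative results need a policy class that contains competitors. For those results only, we assume:

**(R)** For some $\epsilon>0$, the class contains the policy $s\mapsto\mathsf N_{C_s}\pi^\star(\cdot|s)$ whenever all $C_s\in(0,1+\epsilon)$.

Tabular softmax policies and tabular Gaussian mixtures satisfy (R). Throughout, "almost every" refers to Lebesgue measure.

### 3.2 When the Loss Is Strictly Proper

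The first lemma extends the observation of Beliaev et al. to embeddings that may diverge. Put $\sigma(+\infty)=1$.

**Lemma 3.1.** *If $\theta$ minimizes $\mathcal L$, then $\pi_\theta(\cdot|s)=\mathsf N_{C_s}\pi^\star(\cdot|s)$ for some factors $C_s>0$, and some limit $y\in(-\infty,+\infty]^E$ of feasible arrays satisfies*
$$
\sigma(x_{si})=C_s\,\sigma(y_{si})\qquad\text{for all }(s,i)\in E.\tag{1}
$$
*Conversely, if a feasible $y$ satisfies (1), then the policy with factors $C$ is a minimizer whenever it belongs to the class.*

The policy is thus wrong exactly where $C_s\neq1$. We call a pair *saturated* if $y_{si}=+\infty$, and we use the same word for its state.

It is useful to allow more general logits. A *polynomial model* is a family of real polynomials $x_e(t)$, $t\in\mathbb R^\ell$, such that no nontrivial rational combination of them is constant. The logits $x=FW^\top$ form a polynomial model with $t=(F,W)$, since different entries involve different monomials. Define
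$$
\nu(J)=\sum_{s\in J}(m_s-1).
$$
The next lemma says that being wrong on $J$ costs $\nu(J)$ degrees of freedom.

**Lemma 3.2.** *Consider a polynomial model, a nonempty set $J$ of states, and a set $Z\subseteq E_J$ with at most one pair per state. Let $\mathcal Y\subseteq\mathbb R^\ell\times\mathbb R^{E_J\setminus Z}$ be semialgebraic with $\dim\mathcal Y<\ell+\nu(J)$. For almost every $t$, there is no $y$ with $(t,y)\in\mathcal Y$ that, extended by $+\infty$ on $Z$, satisfies (1) on $E_J$ with $x=x(t)$ and with $C_s\ne1$ for all $s\in J$.*

We compare this cost with what the learner can spend. Write $t=(t^0,t^1)$, where $t^0$ is given and $t^1$ is learned, so that the feasible arrays are the values of $x(t^0,\cdot)$. Let $\mathrm{rk}(J)$ be the maximum over $t$ of the rank of the Jacobian of $(x_e)_{e\in E_J}$ with respect to $t^1$. Put
$$
\kappa(J)=\mathrm{rk}(\mathcal S)-\mathrm{rk}(\mathcal S\setminus J).
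$$
This counts the degrees of freedom left on $J$ once all other logits are fixed. It can be computed from the Jacobian at one random point, without knowing the true expertise levels.

**Theorem 3.3.** *Consider any polynomial model and any visitation pattern $E$.*

*(a) If $\kappa(J)<\nu(J)$ for every nonempty $J\subseteq\mathcal S$, then $\mathcal L$ is strictly proper for almost every $t$.*

*(b) Under (R), if $\kappa(J)>\nu(J)$ for some $J$, then for almost every $t$ it is not strictly proper.*

The exceptional set in (a) does not depend on $\pi^\star$, on the policy class, or on the action model. Under full coverage, which Beliaev et al. assume, we can evaluate the ranks and also settle the case of equality. This is our main result.

**Theorem 3.4.** *Assume full coverage and $x=FW^\top$. Let $p=(n-d)_+$. Let $q=(m-d)_+$ if the state embeddings are learned, and $q=m$ if they are given.*

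*(a) If $pq>n$, then $\mathcal L$ is strictly proper for almost every $(F,W)$.*

*(b) Under (R), if $pq=n$, then strict properness fails on a nonempty open set of $(F,W)$.*

*(c) Under (R), if $pq<n$, then it fails for almost every $(F,W)$.*

The feasible logits have codimension $pq$, and a competitor has $n$ factors $C_s$ with which to meet these constraints. One spare constraint already excludes every competitor. Comparing the two values of $q$ shows that not knowing the state embeddings costs exactly $d$ additional demonstrators.

Given embeddings may be designed by hand and need not be generic. The next result covers all of them.

**Proposition 3.5.** *Assume full coverage and $m\ge d+2$, and let any $F$ be given. If every $f(s)$ lies in the span of $\{f(s'):f(s')\neq f(s)\}$, then $\mathcal L$ is strictly proper for almost every $W$. Otherwise, under (R), it is strictly proper for no $W$.*

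So a span condition replaces the nonlinear hypothesis of Beliaev et al. The bound $d+2$ cannot be lowered, by Theorem 3.4 with $n=d+1$.

## 4. Consequences

We now consider three features of practical training: finite data, an unknown embedding dimension, and neural embeddings.

### 4.1 Learning from Finite Data

**Corollary 4.1.** *Suppose actions are discrete and the condition of Theorem 3.3(a) or 3.4(a) holds. For almost every true parameter, the following is true. Given $M$ independent samples $(i,s,a)$, any fit whose likelihood is at least that of the truth estimates $\pi^\star$ and all expertise levels on $E$ with error $O_P(M^{-1/2})$.*

No bound on the fitted embeddings is required.

### 4.2 Learning with Oversized Embeddings

Suppose the learner uses dimension $D\ge d$. It can then alter any $D-d$ rows of the logits freely, so under (R) exact recovery fails when $D>d$. The damage is nevertheless bounded independently of the number of states.

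**Corollary 4.2.** *Assume full coverage and $(n-D)_+(m-D)_+>n$. For almost every $(F,W)$ of dimension $d$, every joint maximizer $(\theta,F',W')$ of the population likelihood has $\pi_\theta(\cdot|s)=\pi^\star(\cdot|s)$ at all but at most*
$$
(D-d)\,\frac{m-D}{m-D-1}\le 2(D-d)
$$
*states.*

### 4.3 Learning with Neural Embeddings

Now let $\mathcal S$ be an open subset of a Euclidean space, on which two demonstrators have positive visitation densities. Let the learner's embedding $f_\phi(s)$ be semialgebraic in $(\phi,s)$, as is a ReLU network of any fixed architecture and output dimension. Assume that the true logits are feasible and have finite loss.

**Corollary 4.3.** *Suppose that, near almost every state, the true embedding $f$ is a nonconstant polynomial map. Then for almost every $(\omega_1,\omega_2)$, every minimizer of $\mathcal L$ agrees with $\pi^\star$ at almost every state.*

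Two demonstrators suffice here in every dimension because a network has finitely many parameters, while a table gains $d$ parameters with each state.

## 5. Discussion

**Summary.** The ILEED likelihood determines the optimal policy without knowledge of the state embeddings, and we have found exactly how many states and demonstrators this takes. The same bound on the cost of a wrong policy handles partial coverage, oversized embeddings and neural embeddings.

**Limitations and Future Work.** Our guarantees hold for almost every parameter. Some exception is unavoidable, since identical demonstrators carry no more information than one. The constant in Corollary 4.1 depends on the instance. Theorem 3.3 leaves cases of equality open for general models. We assume that the noise model is correct, and we do not analyze the optimization. Finally, in the discrete model $\mathsf N_C$ preserves the most likely action, so the content of recovery there lies in the action probabilities and the expertise levels.

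## A. A Concrete Example at the Threshold

Take two actions, two demonstrators, and two states with given embeddings $1$ and $2$. Then $d=1$ and $pq=n=2$. The true demonstrator embeddings are $(-\log7,-\log3)$, and a competitor uses $(-\log3,0)$.

| $f(s)$ | $\pi^\star(a_1)$ | True expertise | Competing $\pi(a_1)$ | Competing expertise | Demonstrators' probabilities of $a_1$ |
|---|---|---|---|---|---|
| 1 | 0.9 | 1/8, 1/4 | 0.70 | 1/4, 1/2 | 0.550, 0.600 |
| 2 | 0.9 | 1/50, 1/10 | 0.58 | 1/10, 1/2 | 0.508, 0.540 |

Both fits produce the last column, so no amount of data separates them. The proof of Theorem 3.4(b) shows that the ambiguity survives small changes of all the embeddings.

## B. Proofs

### Results used

*Definable* means definable with parameters in $(\mathbb R,+,\cdot,\exp)$. This structure is o-minimal (Wilkie, 1996). We use the following standard facts (van den Dries, 1998; van den Dries and Miller, 1994; Bochnak et al., 1998).

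- A definable subset of $\mathbb R^\ell$ either contains a ball, or has dimension less than $\ell$ and measure zero. Dimension does not increase under closure or definable maps, and it is additive over fibers of constant dimension.
- A definable family of nonempty sets has a definable selection. A definable map on a ball is analytic on some smaller ball.
- A semialgebraic set has the dimension of its Zariski closure. Outside a semialgebraic subset of smaller dimension, it is locally an analytic manifold of that dimension. The dimension of the image of a polynomial map is the maximal rank of its Jacobian.

Write $\operatorname{td}$ for transcendence degree over $\mathbb R$.

**Ax's theorem (1971).** *If analytic functions $z_1,\dots,z_k$ on a ball are $\mathbb Q$-linearly independent modulo constants, then $\operatorname{td}\mathbb R(z,\exp z)$ is at least $k$ plus the maximal rank of the Jacobian of $z$.*

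We use it in the following form. If finitely many analytic functions $z$ of $t\in\mathbb R^\ell$ span a $\mathbb Q$-space of dimension $k$ modulo constants, then
$$
\operatorname{td}\mathbb R(t,z,\exp z)\ge\ell+k.\tag{2}
$$
To see this, choose $k$ independent functions among the $z$. Add $k'$ coordinates of $t$ to obtain a basis, modulo constants, of the span of $z$ and $t$. This basis has Jacobian rank $\ell$, so Ax's theorem gives the bound $k+k'+\ell$. Removing the $k'$ added exponentials loses at most $k'$.

### Proof of Lemma 3.1

The excess loss of $(\theta,y)$ over the truth is a positively weighted sum, over $e=(s,i)\in E$, of the divergences
$$
\mathrm{KL}\big(\mathsf N_{\sigma(x_e)}\pi^\star(\cdot|s)\,\big\|\,\mathsf N_{\sigma(y_e)}\pi_\theta(\cdot|s)\big).
$$
Together with $\mathsf N_r\mathsf N_C=\mathsf N_{rC}$, this proves the converse statement.

If $\theta$ is a minimizer, all these divergences tend to zero along some feasible sequence $y^k$. Pass to a subsequence on which $\sigma(y_e^k)\to r_e\in[0,1]$. By Pinsker's inequality, the fitted distributions converge to the true ones in total variation.

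We cannot have $r_e=0$. In the discrete model the limit would be uniform, and in the continuous model the mass of every bounded set would tend to zero. Hence $\mathsf N_{r_e}\pi_\theta(\cdot|s)=\mathsf N_{\sigma(x_e)}\pi^\star(\cdot|s)$, which gives $\pi_\theta(\cdot|s)=\mathsf N_{\sigma(x_e)/r_e}\pi^\star(\cdot|s)$. By injectivity, $C_s=\sigma(x_e)/r_e$ depends only on $s$. ∎

### Proof of Lemma 3.2

In this proof $e$ ranges over $E_J$, and $s$ denotes the state of $e$.

**Step 1: an analytic family of competitors.** The set of $t$ for which a solution exists is definable. Suppose it has positive measure. Then on some ball we can select solutions $y(t),C(t)$ analytically. We work in the fraction field of the analytic functions on this ball.

Put $u_e=\exp(-x_e)$. Put $v_e=\exp(-y_e)$ for $e\notin Z$, and $v_e=0$ for $e\in Z$. Equation (1) becomes
$$
1+v_e=C_s(1+u_e),\qquad\text{so}\qquad v_e-u_e=(C_s-1)(1+u_e)\neq0.\tag{3}
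$$
Since $x$ is polynomial in $t$, applying (2) to $z=-x$ shows that the $u_e$ are algebraically independent over $\mathbb R$.

Let $K=\mathbb R(u,C)$, which contains $v$, and let $\tau=\operatorname{td}K$. Let $r$ be the rank of the lattice
$$
\Lambda=\Big\{(a,b)\in\mathbb Z^{E_J}\times\mathbb Z^{E_J\setminus Z}:\ \textstyle\sum_e a_ex_e+\sum_{e\notin Z} b_ey_e\text{ is constant}\Big\}.
$$
The point $(t,y(t))$ lies in $\mathcal Y$, so $\operatorname{td}\mathbb R(t,y)\le\dim\mathcal Y$. Applying (2) to $z=(-x,-y)$ gives
$$
\ell+2|E_J|-|Z|-r\le\dim\mathcal Y+\tau.
$$
We will prove
$$
\tau+r\le|E_J|+|J|-|Z|.\tag{4}
$$
The two inequalities give $\dim\mathcal Y\ge\ell+|E_J|-|J|=\ell+\nu(J)$, contrary to hypothesis.

**Step 2: a first-order identity.** Suppose (4) fails. For $(\xi,\eta)\in K^{E_J}\times K^J$, write $\zeta_e=\xi_e+\eta_s$. Let $H$ be the subspace on which $\zeta_e=0$ for all $e\in Z$. Its dimension is the right side of (4).

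Send each $\mathbb R$-derivation $\delta:K\to K$ to the vector
$$
\xi_e=\frac{\delta u_e}{1+u_e},\qquad\eta_s=\frac{\delta C_s}{C_s}.
$$
By (3), $\zeta_e=\delta v_e/(1+v_e)$, so this vector lies in $H$. The map is $K$-linear and injective, and the derivations form a $K$-space of dimension $\tau$. Its image $T\subseteq H$ therefore has dimension $\tau$. The values $\delta u_e$ can be prescribed freely, because the $u_e$ are algebraically independent. Hence $T$ projects onto all of $K^{E_J}$.

Let $\Lambda_K$ be the $K$-span of $\Lambda$, which has dimension $r$. For $(a,b)\in\Lambda$, the monomial $\prod u_e^{a_e}\prod v_e^{b_e}$ is a real constant. By linearity, for all $(a,b)\in\Lambda_K$ and all $\delta$,
$$
\sum_ea_e\frac{\delta u_e}{u_e}+\sum_{e\notin Z}b_e\frac{\delta v_e}{v_e}=0.\tag{5}
$$
In other words, the linear form
$$
\sum_ea_e\frac{1+u_e}{u_e}\,\xi_e+\sum_{e\notin Z}b_e\frac{1+v_e}{v_e}\,\zeta_e
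$$
vanishes on $T$. Since $r>\dim H-\dim T$, for some nonzero $(a,b)\in\Lambda_K$ this form vanishes on all of $H$.

Fix this $(a,b)$ and put $B_e=a_e(1+u_e)/u_e$. Evaluate the form on two kinds of vectors in $H$. The first is the coordinate vector of $\xi_e$, for $e\notin Z$. The second has $\xi=1$ on the pairs of one state $s$, has $\eta_s=-1$, and is zero elsewhere. We obtain
$$
a_e=\frac{B_eu_e}{1+u_e},\qquad b_e=-\frac{B_ev_e}{1+v_e},\qquad\sum_{e\in E_{\{s\}}}B_e=0\quad\text{for each }s.\tag{6}
$$
In particular $B\neq0$.

**Step 3: a second-order identity.** Let $\delta'$ be another derivation, with image $(\xi',\eta')$. Since $\Lambda_K$ is spanned by integer vectors, it contains $(\delta'a,\delta'b)$. Substituting this vector in (5) and using (6) gives
$$
\sum_e\delta'B_e\,(\xi_e-\zeta_e)+\sum_e\frac{B_e}{u_e}\xi_e\xi'_e-\sum_{e\notin Z}\frac{B_e}{v_e}\zeta_e\zeta'_e=0.
$$
In the first sum we used $\zeta_e=0$ on $Z$. That sum equals $-\sum_s\eta_s\,\delta'\big(\sum_{e\in E_{\{s\}}}B_e\big)=0$. So the symmetric bilinear form on $H$ given by
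$$
Q=\sum_e\frac{B_e}{u_e}\xi_e\xi'_e-\sum_{e\notin Z}\frac{B_e}{v_e}\zeta_e\zeta'_e
$$
vanishes on $T\times T$.

**Step 4: the rank of $Q$.** The space and the form split over states as $H=\bigoplus H_s$ and $Q=\bigoplus Q_s$. Call $s$ *active* if some $B_e$ at $s$ is nonzero. By (6), at least two are then nonzero. Let $k_0$ active states be saturated and let $k_1$ be unsaturated. Then $k_0+k_1\ge1$.

Project $T$ to the sum of the active $H_s$. The image has codimension at most $k_1$, because it still projects onto all the $\xi$-coordinates of those states. The form $Q$ vanishes identically on this image. Therefore
$$
\operatorname{rank}Q\le2k_1.
$$

For $e\notin Z$, the diagonal entry of $Q$ at $\xi_e$ is $\Delta_e=B_e(1/u_e-1/v_e)$. By (3), it is nonzero whenever $B_e$ is. Since $Z$ has at most one pair per state, every active state has $\operatorname{rank}Q_s\ge1$.

We claim that an active unsaturated state has $\operatorname{rank}Q_s\ge3$. On the subspace $\eta_s=0$, the form $Q_s$ is diagonal with entries $\Delta_e$. This proves the claim if at least three $B_e$ are nonzero. Otherwise exactly two are nonzero, say $B_e=-B_{e'}$. Taking a Schur complement, the Gram determinant in the coordinates $(\xi_e,\xi_{e'},\eta_s)$ is
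$$
-\Delta_e\Delta_{e'}\Big(\frac{B_e}{v_e-u_e}+\frac{B_{e'}}{v_{e'}-u_{e'}}\Big)
=-\frac{\Delta_e\Delta_{e'}B_e}{C_s-1}\Big(\frac1{1+u_e}-\frac1{1+u_{e'}}\Big).
$$
This is nonzero because $u_e\neq u_{e'}$, and the claim follows.

Thus $\operatorname{rank}Q\ge k_0+3k_1>2k_1$. This contradiction proves (4), and with it the lemma. ∎

### Proof of Theorem 3.3

For a set $J$ of states, define
$$
G(t)=\big(t^0,x_{E\setminus E_J}(t)\big),\qquad\Psi(t)=\big(t^0,x(t)\big).
$$
If $\gamma$ is the maximal Jacobian rank of $G$, then that of $\Psi$ is $\gamma+\kappa(J)$. Both ranks are attained on a dense open set of full measure.

**(a)** By Lemma 3.1 it suffices to prove the following statement.

**(U)** For almost every $t$, if a limit $y$ of feasible arrays satisfies (1), then all $C_s=1$.

For almost every $t$ the values $x_e(t)$ are distinct. A solution of (1) then has at most one saturated pair per state, and none at states with $C_s=1$. There are finitely many choices for the set $J=\{s:C_s\ne1\}$ and the set $Z$ of saturated pairs. Fix one with $J\neq\emptyset$.

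Let $\mathcal M$ be the closure of the image of $t\mapsto(G(t),x_{E_J\setminus Z}(t))$. It is semialgebraic of dimension at most $\gamma+\kappa(J)$. Let $A$ be the set of $z$ for which the fiber $\{y:(z,y)\in\mathcal M\}$ has dimension greater than $\kappa(J)$. Then $A$ is semialgebraic and $\dim A<\gamma$. The image of any ball under $G$ has dimension $\gamma$, so $G^{-1}(A)$ contains no ball and has measure zero.

The semialgebraic set
$$
\mathcal Y=\{(t,y):G(t)\notin A,\ (G(t),y)\in\mathcal M\}
$$
has dimension at most $\ell+\kappa(J)<\ell+\nu(J)$. A solution $y$ with pattern $(J,Z)$ agrees with $x(t)$ outside $E_J$ and is a limit of feasible arrays. Hence $(G(t),y_{E_J\setminus Z})\in\mathcal M$. Lemma 3.2 excludes this for almost every $t$.

**(b)** For each $s\in J$, choose one visitor $i(s)$. Let $\Phi(t)$ consist of $G(t)$ and the $\nu(J)$ ratios $\sigma(x_{si})/\sigma(x_{s,i(s)})$, where $(s,i)\in E_J$ and $i\ne i(s)$. Its rank is at most $\gamma+\nu(J)<\gamma+\kappa(J)$.

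The maps $\Phi$ and $\Psi$ are analytic, so both have maximal rank near almost every $t$. The level set of $\Phi$ through such a point is locally a manifold, and its tangent space has larger dimension than $\ker d\Psi$. Hence there are points $t'$ arbitrarily close to $t$ with $\Phi(t')=\Phi(t)$ and $x(t')\ne x(t)$.

The array $y=x(t')$ is feasible and satisfies (1) with $C\neq\mathbf 1$ arbitrarily close to $\mathbf 1$. By (R) and Lemma 3.1, it gives a wrong minimizer. ∎

### Proof of Theorem 3.4

**(a) and (c).** A set of $k$ states has $\mathrm{rk}=km-(k-d)_+\,q$. In the learned case this is the dimension of the set of $k\times m$ matrices of rank at most $d$. In the given case it equals $m\min(k,d)$. For $|J|=j$ it follows that
$$
\nu(J)-\kappa(J)=q\min(j,p)-j.
$$
If $pq>n$, then $q\ge2$ because $p<n$, so this is positive for all $1\le j\le n$. If $pq<n$, it is negative for $j=n$. Now apply Theorem 3.3.

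**(b)** Here $q\ge2$ and $d=p(q-1)$. Call a fit $y=F'W'^\top$ *regular* if the map from the learned parameters and $C$ to the array $(C_s\sigma(y_{si}))$ is a submersion there.

It suffices to find one truth and one regular fit that satisfy (1) with $C\ne\mathbf 1$ and all $C_s<1+\epsilon$. The implicit function theorem then gives such a solution for every nearby truth, with $F$ treated as a parameter in the given case.

We first derive a test for regularity. Let $y_s$ denote row $s$ of $y$, and put $g(z)=1+\exp z$ coordinatewise. Let $V$ be the column space of $W'$ in the learned case, where we take $W'$ of rank $d$. Let $V=0$ in the given case. In both cases $\dim(\mathbb R^m/V)=q$.

Split the states into $p$ blocks of size $q$. In our examples, the column space of $F'$ is defined by one equation $\sum_{s\in\text{block}}\alpha_sz_s=0$ for each block, with all $\alpha_s\neq0$. We have
$$
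g(y_{si})\,d\log\big(C_s\sigma(y_{si})\big)=dy_{si}+g(y_{si})\,d\log C_s.
$$
The variations $dy$ fill the space $\operatorname{col}(F')\otimes\mathbb R^m+\mathbb R^n\otimes V$. The quotient by this space is $(\mathbb R^m/V)^p$, and varying $C_s$ contributes $\alpha_sg(y_s)$ to the block of $s$. So the fit is regular exactly when, in each block, the vectors $g(y_s)$ form a basis of $\mathbb R^m/V$.

*Learned embeddings, $d\ge2$.* Choose a $d$-dimensional space $V\subset\mathbb R^m$ containing $\mathbf 1$ and $(1,2,\dots,m)$. Choose a basis of $V$ in which every vector has distinct coordinates. Split it into $p$ groups of size $q-1$, spanning $V_1,\dots,V_p$.

If $w$ has distinct coordinates, then the $m$ functions $\lambda\mapsto1+\exp(\lambda w_i)$ are linearly independent. Hence $g(V_b)$ spans $\mathbb R^m$ for each $b$. By analyticity, $q$ generic vectors $y_s\in V_b$ have three properties: the $g(y_s)$ form a basis modulo $V$, any $q-1$ of the $y_s$ are independent, and none is a multiple of $\mathbf 1$. Using these as the rows of block $b$ gives a regular fit of rank $d$.

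Let $h(c)=\sigma^{-1}(c\,\sigma(y_1))$. As $c\to0$, we have $h(c)/\log c\to\mathbf 1$. Choose linear maps $A_c\to I$ with $A_cy_1=y_1$ and $A_c\mathbf 1=h(c)/\log c$, and apply $A_c$ to every row. For small $c$ the new fit is still regular, and its row space contains $h(c)$. Replacing its first row by $h(c)$ therefore gives a matrix $x$ of rank at most $d$. This $x$ and the new fit satisfy (1) with $C=(c,1,\dots,1)$.

*Learned embeddings, $d=1$.* Here $n=2$ and $m=3$. For distinct $a,b\in(0,1)$, set
$$
\sigma(y_1)=\tfrac12(1-a,1,1+a),\qquad\sigma(y_2)=\tfrac12(1+b,1,1-b),\qquad C=\Big(\frac{2b}{a+b},\frac{2a}{a+b}\Big).
$$
Both rows of $y$ are nonzero multiples of $(-1,0,1)$. Since $C_1\sigma(y_1)+C_2\sigma(y_2)=\mathbf 1$, equation (1) defines true logits with $x_2=-x_1$, which have rank one.

In the coordinates $(z_1+z_3,z_2)$ on $\mathbb R^3/V$, the vectors $g(y_s)$ are $(4/(1-a^2),2)$ and $(4/(1-b^2),2)$. They are independent, so the fit is regular. Taking $b$ close to $a$ makes both factors less than $1+\epsilon$.

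*Given embeddings.* Here $q=m$. We construct one $m\times m$ block and repeat it $p$ times. Take
$$
\alpha=(2,-1,1,\dots,1),\qquad C=(\tfrac12,\tfrac15,1,\dots,1),
$$
and choose $F$ with the corresponding column space.

Consider one column $z$ of the fitted block, and put $g_s=1+\exp z_s$. The true column $z^\star$ defined by (1) satisfies $\exp(z_s-z^\star_s)=1+(1/C_s-1)g_s$. So both columns are orthogonal to $\alpha$ exactly when
$$
(g_1-1)^2\prod_{s\ge3}(g_s-1)=g_2-1,\qquad(1+g_1)^2=1+4g_2.\tag{7}
$$
It suffices to show that the solutions $g\in(1,\infty)^m$ of (7) span $\mathbb R^m$. Indeed, $m$ independent solutions, used as columns, give a regular block.

For $m=2$, the vectors $(2,2)$ and $(4/3,10/9)$ are independent solutions. For $m\ge3$, suppose that $\sum_s\beta_sg_s=0$ on all solutions. Fix $s\ge3$, set $g_{s'}=2$ for the other $s'\ge3$, and let $g_1>2$ vary. Then (7) is solved by
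$$
g_2=\frac{g_1(g_1+2)}4,\qquad g_s=1+\frac{g_2-1}{(g_1-1)^2}.
$$
All coordinates are now rational functions of $g_1$, and only $g_s$ has a pole at $g_1=1$. Hence $\beta_s=0$ for every $s\ge3$. Comparing degrees then gives $\beta_1=\beta_2=0$. ∎

### Proof of Proposition 3.5

Suppose the span condition fails at $s$. Then some vector $w$ has $\langle f(s),w\rangle=1$ and is orthogonal to every embedding different from $f(s)$. Choose $c$ with $\max_i\sigma(x_{si})<c<1$. Adding a suitable multiple of $w$ to each $\omega_i$ solves (1), with factor $c$ at the states whose embedding is $f(s)$ and factor $1$ elsewhere. This gives a wrong minimizer.

Now suppose the condition holds, and fix a state with embedding $f_0$. If $f_0=0$, all true and feasible logits at this state vanish, so its factor is $1$. Otherwise write $f_0=\sum_{k=1}^r\alpha_kf_k$, where the $f_k\ne f_0$ are linearly independent state embeddings, all $\alpha_k\ne0$, and $1\le r\le d$.

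Put $\psi_c(z)=\sigma^{-1}(\sigma(z)/c)$ for $\sigma(z)<c$. Then $1/\psi_c'(z)=1+(1-1/c)\exp z$. For $C=(C_0,\dots,C_r)$, define
$$
h_C(\omega)=\psi_{C_0}(\langle f_0,\omega\rangle)-\sum_{k=1}^r\alpha_k\psi_{C_k}(\langle f_k,\omega\rangle).
$$
This function is analytic on an open convex set.

If $C_0\ne1$, then $h_C$ vanishes on no open set. To see this, use the coordinates $z_k=\langle f_k,\omega\rangle$. If $r\ge2$, then $\partial_1\partial_2h_C=\alpha_1\alpha_2\psi_{C_0}''\neq0$. If $r=1$, then $\alpha_1\ne1$, and $\partial_1h_C=0$ would force $(1-1/C_0)\exp(\alpha_1z)=(1-1/C_1)\exp z$ on an interval, which is impossible. So the zero set of $h_C$ has dimension at most $d-1$.

For almost every $W$, the $m$ logits at each of these $r+1$ states are distinct. Consider a solution from Lemma 3.1 with $C_0\ne1$, and fix its pattern of saturated pairs on these states. Say that $j$ of the states are saturated, by a set $I$ of demonstrators. Then $|I|\le j$.

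The vectors $(\omega_i)_{i\in I}$ determine the $j$ saturated factors. Every other demonstrator satisfies $h_C(\omega_i)=0$, because the linear relation among feasible logits passes to finite limits. The set of such $W$ is therefore contained in a definable set of dimension at most
$$
|I|d+(r+1-j)+(m-|I|)(d-1)\le md+r+1-m<md.
$$
Taking the union over the finitely many states and patterns completes the proof. ∎

### Proof of Corollary 4.1

Let $\Psi(t)=(t^0,x(t))$. Let $R(t^0,y)$ consist of $t^0$ and all within-state ratios $\sigma(y_{si})/\sigma(y_{si'})$. For almost every $t$, the following all hold:

- statement (U) is true;
- the image of $\Psi$ is a manifold near $\Psi(t)$, and $\Psi$ is a submersion onto it at $t$;
- $R\circ\Psi$ has constant rank near $t$.

The restriction of $R$ to this manifold is an immersion at $\Psi(t)$. Otherwise the constant rank theorem would give a different feasible array with the same ratios, contradicting (U). So for feasible $y$ near $x$, the distance $\|y-x\|$ is at most a constant times the error in the ratios.

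Suppose the fitted demonstrator policies are within $\varepsilon$ of the true ones, where $\varepsilon\to0$. We have $\|\mathsf N_r\pi-\mathrm{unif}\|=r\|\pi-\mathrm{unif}\|$. Hence the fitted ratios have error $O(\varepsilon)$, and the fitted expertise levels stay bounded away from zero. Every limit point of $y$ in $(-\infty,+\infty]^E$ thus satisfies (1), and (U) gives $y\to x$. It follows that $\|y-x\|=O(\varepsilon)$. Applying $\mathsf N_{1/\sigma(y_e)}$ to the fitted demonstrator policies shows that the policy also has error $O(\varepsilon)$.

Finally, let $\hat P_e$ be the empirical action distribution of the $M_e$ samples at pair $e$. The likelihood assumption says that
$$
\sum_eM_e\,\mathrm{KL}(\hat P_e\|\text{fit})\le\sum_eM_e\,\mathrm{KL}(\hat P_e\|\text{truth}).
$$
The right side is at most Pearson's $\chi^2$ statistic, which has bounded expectation. Each $M_e/M$ tends to a positive constant. Pinsker's inequality and the triangle inequality give $\varepsilon=O_P(M^{-1/2})$. ∎

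### Proof of Corollary 4.2

A joint maximizer has finite logits $y$ of rank at most $D$ that satisfy (1). Fix its set $J$ of wrong states, and let $j=|J|\ge1$. For almost every $(F,W)$, the true rows outside $J$ span a space of dimension $k=\min(n-j,d)$.

All rows of $y$ lie in some $D$-dimensional subspace of $\mathbb R^m$ containing this space. Such subspaces form a family of dimension $(D-k)(m-D)$. So $y_{E_J}$ lies in a set of dimension at most $(D-k)(m-D)+jD$, which depends semialgebraically on $(F,W)$. By Lemma 3.2 with $Z=\emptyset$, outside a null set we must have
$$
j(m-1)\le(D-k)(m-D)+jD.
$$
If $k=n-j$, this reads $(n-D)(m-D)\le j$, contrary to hypothesis. Hence $k=d$, and the inequality is the stated bound. The hypothesis forces $m-D\ge2$, so the bound is at most $2(D-d)$. ∎

### Proof of Corollary 4.3

Let $P$ be the total number of the learner's state and demonstrator embedding parameters, and put $j=P+1$. Cover almost all of $\mathcal S$ by countably many balls on which $f$ is a nonconstant polynomial map. Fix a product of $j$ such balls, and set
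$$
t=(\omega_1,\omega_2,s_1,\dots,s_j),\qquad x_{ki}(t)=\langle f(s_k),\omega_i\rangle.
$$
These polynomials form a polynomial model with $j$ states. Indeed, if $\sum_{k,i} a_{ki}x_{ki}$ is constant, then $\sum_ka_{ki}f(s_k)\equiv0$ for each $i$. Varying one $s_k$ at a time gives $a=0$.

Fix a saturation pattern $Z$. Let $\mathcal Y$ consist of the pairs $(t,y)$ such that $y$ lies in the closure of the set of logit arrays, restricted to pairs outside $Z$, that the learner can produce at $s_1,\dots,s_j$. This set is semialgebraic. Its fibers have dimension at most $P$, while $\nu=j>P$.

For almost every $t$ the logits are distinct, so each state has at most one saturated pair. Apply Lemma 3.2 to all patterns and all products of balls, and then apply Fubini's theorem. For almost every $(\omega_1,\omega_2)$, we conclude that only a null set of tuples $(s_1,\dots,s_j)$ admits a limit of feasible logits satisfying (1) with all $j$ factors different from $1$.

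Now let $\theta$ minimize $\mathcal L$. Along a minimizing sequence of embeddings, the expected divergences tend to zero. Along a subsequence, both demonstrators' divergences tend to zero at almost every state. The proof of Lemma 3.1 then applies to any finite set of such states. If $\pi_\theta$ were wrong on a set $A$ of positive measure, almost every tuple in $A^j$ would admit a solution with all factors different from $1$. Since $A^j$ has positive measure, this is a contradiction. ∎
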